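# The Limit of Profile Maximum Likelihood for Many Bernoulli Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The activity of $k$ Bernoulli processes over $n$ time instants reveals only $n$ moments of their success probabilities, so for large $k$ many different multisets fit the observations. We ask which one the *profile maximum likelihood (PML)* estimator chooses. We answer this for populations with a regular density, when $n$ is large and $k$ exceeds $4^n$ by a polylogarithmic factor.**

The answer depends on the parity of $n$. For odd $n$, PML converges to the Gauss–Lobatto rule of the population, which uses fewer than $k$ processes. For even $n$ there is a phase transition, governed by an explicit linear functional of the log-density. Below a threshold, the limit again uses fewer than $k$ processes. Above it, the limit assigns a positive fraction of all activity to infinitely many infinitesimal processes. For densities proportional to $e^{-r\theta}$, the transition is at $r=4\sqrt3\log(2+\sqrt3)$.

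As an application, we show that the worst-case $L_1$ error of PML is asymptotically $\pi k/(2n)$, while the minimax error is $\pi k/(4n)$.

## I. Introduction

A service provider may have very many users and only a short record for each. Acharya, Das, Jafarpour, Orlitsky and Pan [1] modeled the users as independent Bernoulli processes, unknown in number, and estimated their parameter multiset by PML. They noted that the Bernoulli PML is structurally unlike the PML of a distribution, but did not determine its structure. We do so for large populations.

### A. Notation and problem definition

Let $B=(\theta_1,\ldots,\theta_k)$ be the success probabilities. Process $i$ is active at exactly $j$ of the $n$ instants with probability $p_j(\theta_i)$, where $p_j(\theta)\overset{\text{def}}{=}\binom nj\theta^j(1-\theta)^{n-j}$. We observe the profile $\overline\varphi=(\varphi_1,\ldots,\varphi_n)$, where $\varphi_j$ counts the processes active $j$ times. Its probability is denoted $B(\overline\varphi)$. Let $|B-B'|$ be the sorted $L_1$ distance and $\mathcal B_k$ the class of multisets with at most $k$ elements, padded with zeros.

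Estimates may have any number of elements, so we describe them by their *traffic measures*
$$\nu_{B'}\overset{\text{def}}{=}\frac1k\sum_{\theta\in B'}\theta\,\delta_\theta .$$
For a finite measure $\nu$ on $[0,1]$ and a polynomial $h$ vanishing at $\theta=0$, let
$$\nu[h]\overset{\text{def}}{=}\int\frac{h(\theta)}{\theta}\,d\nu,\qquad f_j(\nu)\overset{\text{def}}{=}\nu[p_j],\qquad N(\nu)\overset{\text{def}}{=}\int\frac{d\nu}{\theta},$$
and $f=(f_1,\ldots,f_n)$. Thus $kf(\nu_B)$ is the expected profile and $kN(\nu_B)$ is the number of nonzero parameters. An atom of $\nu$ at $0$ represents infinitely many infinitesimal processes. Following [10], we call it a *continuous part*.

Let $d(\nu,\nu')$ be the supremum of $\int h\,d(\nu-\nu')$ over 1-Lipschitz $h$ with $|h|\le1$.

A *population* is a probability measure $\beta$ on $[0,1]$, with traffic measure $d\nu_\beta=\theta\,d\beta$. It is *regular* if it has a density $w$ that is continuous on $(0,1)$ and satisfies $w(\theta)\ge c(\theta(1-\theta))^A$ for some $c,A>0$. All Beta distributions are regular.

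A profile is *typical* for $\beta$ if $\sum_j\varphi_j\le k$ and
$$\|\overline\varphi/k-f(\nu_\beta)\|_\infty\le\delta\overset{\text{def}}{=}\frac{\log^2k}{\sqrt k}.$$
By Hoeffding's inequality, this has probability at least $1-2ne^{-(\log^4k)/2}$ when the $\theta_i$ are *i.i.d.* from $\beta$. The same holds for any fixed $B\in\mathcal B_k$ with $\|f(\nu_B)-f(\nu_\beta)\|_\infty\le\delta/2$.

The traffic measures with the same expected profile as $\beta$ form the compact convex set
$$\mathcal F\overset{\text{def}}{=}\{\nu:f(\nu)=f(\nu_\beta)\}.$$
Equivalently, these measures agree with $\nu_\beta$ on polynomials of degree at most $n-1$.

**Example 1.** Let $n=3$. The uniform population, the population with equal masses at $\frac12\pm\frac1{2\sqrt3}$, and the population with masses $\frac16,\frac23,\frac16$ at $0,\frac12,1$ all have expected profile $(\frac k4,\frac k4,\frac k4)$. Only the last has users who are always active. □

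### B. Moment and mixture estimators

Tian, Kong and Valiant [12] showed that the optimal error per process is of order $1/n$ when $k$ is exponentially large in $n$. Vinayak, Kong, Valiant and Kakade [14] showed that maximizing the binomial mixture likelihood attains this order. Neither moment matching nor the mixture likelihood distinguishes among populations with the same $n$ moments; see also [15]. Quadrature rules have long been used deliberately to pick one such population, *e.g.,* by Harris [8] and by Wu and Yang [16].

### C. Profile maximum likelihood (PML) estimators

PML was introduced in [10]. Since $\sup_{B'}B'(\overline\varphi)$ need not be attained, we call a finite multiset $\hat B$ a *PML* if its likelihood is at least $1-1/k$ times this supremum. A *PML over $\mathcal B_k$* is defined likewise within that class.

Lemma 8 of [1] states that if some estimator has accuracy $\epsilon$ with very small error probability, then PML has accuracy $2\epsilon$. For distributions, this argument was developed in [2], its error probability was sharpened in [7], and the sharpened form was shown to be essentially tight in [5]. Consistency in the presence of a continuous part was studied in [3]. These results place PML near the truth, but do not locate it among the multisets that the data cannot tell apart.

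### D. Summary of main results

We first show that PML approximately minimizes the determinant of the profile's covariance over $\mathcal F$. Gaussian approximations of profiles appear in [13], and related determinants appear in approximations of permanents [9], [6].

The main work is to find the minimizer. Let $q_\pm=(2\pm\sqrt3)/4$ and
$$K\overset{\text{def}}{=}\log\frac{w(q_-)}{w(q_+)}+\frac{2\sqrt3}{\pi}\int_0^\pi\frac{\cos t\,\log w\big(\frac{1+\cos t}2\big)}{4-3\cos^2t}\,dt.\tag{1}$$
Let $K_c=2\log(2+\sqrt3)$. Theorem 12 shows that for each large $n$, PML has a unique limit as $k\to\infty$, with at most $\lfloor n/2\rfloor+1$ activity levels. The limit behaves as follows.

| Horizon | Population | Always-active users | Number of processes |
|---|---|---|---|
| odd | any regular | yes | fewer than $k$ |
| even | $K<-K_c$ | no | fewer than $k$ |
| even | $-K_c<K<K_c$ | yes | fewer than $k$ |
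| even | $K>K_c$ | yes | infinite |

Theorem 15 deduces that the worst-case error of PML is asymptotically twice the minimax error.

Throughout, $\beta$ is a fixed regular population and $n\ge n_0(\beta)$. Constants may depend on $\beta$. We write $\mathrm{poly}(n)$ for a fixed power of $n$, and $\tilde O$ hides a fixed power of $\log k$. We assume
$$\eta\overset{\text{def}}{=}2^n/\sqrt k\le(\log k)^{-c_0}\tag{2}$$
for a sufficiently large $c_0(\beta)$. In particular, $n\le\log k$. We freely regard functions and measures as depending on $x=2\theta-1\in[-1,1]$, and $\|h\|$ is the supremum norm on this interval.

## II. Relationship between PML and a minimum determinant problem

For $(i,j)\ne(0,0)$ let $c_{ij}(\nu)=\nu[p_ip_j]$. Define the $n\times n$ matrices $C=(c_{ij})_{i,j\ge1}$ and $\Sigma=\operatorname{diag}(f)-C$, and let
$$\Psi(\nu)\overset{\text{def}}{=}\log\det\Sigma(\nu).$$
The profile's covariance under $B$ is $k\Sigma(\nu_B)$. With $t_0=0$,
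$$t^{\mathsf T}\Sigma t=\sum_{0\le i<j\le n}c_{ij}(t_i-t_j)^2\ge\frac{|t|^2}{n^2}\min_jc_{j-1,j}.\tag{3}$$

Let $d\omega=(1-x)\,d\nu_\beta$, so that $\omega\le\beta$. Let $T_m$ be the Chebyshev polynomials.

**Fact 2.** *(a) For $m\le n$, the coefficients of $T_m(x)$ in the basis $p_0,\ldots,p_n$ have magnitude at most $2^m$ [14, Section 4.4]. Hence those of any $h$ of degree at most $n$ have magnitude at most $2^{n+2}\|h\|$.*

*(b) If $\deg h\le2n$, then $\|h\|\le\mathrm{poly}(n)\int|h|\,d\omega$.* □

Part (b) follows from regularity and Markov's inequality $\|h'\|\le(\deg h)^2\|h\|$, which gives $|h|\ge\|h\|/2$ on an interval of length $1/(8n^2)$.

Our estimates use the ellipse
$$z(t)=\tfrac12(u+u^{-1}),\qquad u=\sqrt3e^{it},$$
whose real points are $\pm z_0$, with $z_0=2/\sqrt3$. Since $|1\pm z|=z_0\pm\cos t$,
$$e_j(t)\overset{\text{def}}{=}z_0^{-n}p_j\Big(\frac{1+z}2\Big)=p_j(q)\,e^{i(j\psi+n\chi)},\tag{4}$$
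where $q=\frac12+\frac{\sqrt3}4\cos t\in[q_-,q_+]$, $\psi=\arg\frac{1+z}{1-z}$ and $\chi=\arg(1-z)$. Let
$$\rho\overset{\text{def}}{=}z_0^2/\sqrt3=4/(3\sqrt3)\in(\tfrac12,1).$$

**Lemma 3.** *For all finite measures $\nu,\nu'$,*
$$|c_{ij}(\nu)-c_{ij}(\nu')|=O(\rho^n)\big(n^4d(\nu,\nu')+2^n\|f(\nu)-f(\nu')\|_1\big).$$
*On $\mathcal F$, all $c_{j-1,j}$, all $f_j$ and all eigenvalues of $\Sigma$ are at least $1/\mathrm{poly}(n)$.*

*Proof.* By (4), $|p_ip_j|\le z_0^{2n}$ on the ellipse. Cauchy's estimate in $u$ gives
$$p_ip_j=\sum_ma_m\big(T_m-T_m(-1)\big),\qquad|a_m|\le2z_0^{2n}3^{-m/2}.$$
For $m\le n$ apply Fact 2(a). For $m>n$, Markov's inequality bounds $(T_m-T_m(-1))/\theta$ and its derivative by $O(m^4)$. Both resulting sums are dominated by their terms near $m=n$, which gives the first claim.

At $\theta=j/(n+1)$, both $j-1$ and $j$ are binomial modes, so $\|p_{j-1}p_j\|\ge(n+1)^{-2}$. Fact 2(b) gives $c_{j-1,j}(\nu_\beta)\ge1/\mathrm{poly}(n)$, and the first claim extends this to $\mathcal F$. Now use (3) and $f_j\ge\Sigma_{jj}$. □

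The next lemma approximates the likelihood, uniformly in the number of processes.

**Lemma 4.** *Let $B'$ be a finite multiset, $f=f(\nu_{B'})$, $\Sigma=\Sigma(\nu_{B'})$, and $\sum_j\varphi_j\le k$.*

*(a) If $B'(\overline\varphi)\ge e^{-\log^3k}$, then $\|f-\overline\varphi/k\|_\infty\le\delta$.*

*(b) If $\sum_jf_j\le2$ and all $c_{j-1,j}(\nu_{B'})\ge1/\mathrm{poly}(n)$, then with $y=(\overline\varphi-kf)/\sqrt k$,*
$$(2\pi k)^{n/2}\sqrt{\det\Sigma}\;B'(\overline\varphi)=e^{-y^{\mathsf T}\Sigma^{-1}y/2}+\tilde O(k^{-1/2}).$$

*Proof.* (a) Each prevalence is a sum of independent indicators. By Chernoff bounds, a value at most $k$ at distance $\Delta$ from its mean has probability at most $e^{-\Delta^2/(2k+2\Delta)}$. For $\Delta>k\delta$ this is below $e^{-(\log^4k)/4}$.

(b) Apply Fourier inversion on $[-\pi,\pi]^n$ to the characteristic function $\Phi$ of the centered profile. For small $|t|$, a process with parameter $\theta$ contributes its variance term to $\log\Phi$, with error $O(|t|^3(1-p_0(\theta)))$. These errors sum to $O(k|t|^3)$. Hence for $|t|\le r=(\log k)^{c}/\sqrt k$, with $c$ any constant,
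$$\Phi(t)=e^{-kt^{\mathsf T}\Sigma t/2}\big(1+\tilde O(k^{-1/2})\big).$$

The characteristic function of one process has squared modulus $1-2\sum_{i<j}p_ip_j(1-\cos(t_i-t_j))$. Therefore, on the whole cube,
$$|\Phi(t)|\le\exp\Big(-k\sum_jc_{j-1,j}\big(1-\cos(t_j-t_{j-1})\big)\Big)\le e^{-k|t|^2/\mathrm{poly}(n)}.$$
The last step uses that $|t_j|$ is at most the sum of the distances of the increments from $2\pi\mathbb Z$. By (3), the Gaussian obeys the same bound on $\mathbb R^n$. For large $c$, both integrals over $|t|>r$ are at most $e^{-\log^3k}$, while the normalizing factor is $e^{O(\log^2k)}$. □

To compare likelihoods, we need to adjust expected profiles and to round measures to multisets.

**Lemma 5.** *(a) Suppose $f(\nu)$ and $f^*$ are within $2\delta$ of $f(\nu_\beta)$ in each coordinate. Then some measure $\nu'$ has $f(\nu')=f^*$ and $d(\nu,\nu')=\tilde O(\eta)$. If $N(\nu)\le1$, then $N(\nu')\le1$.*

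*(b) For every $\nu$, some finite $B'$ has $d(\nu,\nu_{B'})\le3/k$ and $\|f(\nu)-f(\nu_{B'})\|_\infty\le2n/k$. If $N(\nu)\le1$, then $B'\in\mathcal B_k$.*

*Proof.* (a) For $\alpha\in[0,1]$, let $y=f^*-(1-\alpha)f(\nu)-\alpha f(\nu_\beta)$ and $y_0=-\sum_{j\ge1}y_j$. Let $h$ be the polynomial of degree at most $n$ with $\int hp_j\,d\beta=y_j$ for $0\le j\le n$. Then $\int h\,d\beta=0$, and Fact 2 gives
$$\|h\|^2\le\mathrm{poly}(n)\int h^2d\beta\le\mathrm{poly}(n)\,2^{n+2}\|h\|\cdot8n\delta.$$
So $\|h\|\le\alpha_0$ for some $\alpha_0=\tilde O(\eta)<1$ that does not depend on $\alpha$. Take $\alpha=\alpha_0$ and $\nu'=(1-\alpha)\nu+(\alpha+h)\nu_\beta$. The mass of $\nu$ is $\sum_jjf_j(\nu)/n\le2$, so $d(\nu,\nu')\le4\alpha$.

(b) If $N(\nu)=\infty$, first move the mass in a sufficiently short interval $[0,\epsilon]$ to $\epsilon$. Then let $B'$ have $\lfloor k\int_{(t,1]}\theta^{-1}d\nu\rfloor$ elements above each $t$. For Lipschitz $h$ with $h(0)=0$, this rounding changes $\int(h/\theta)\,d\nu$ by at most $\operatorname{Lip}(h)/k$. Finally, $\operatorname{Lip}(p_j)\le n$. □

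**Lemma 6.** *Let $L$ minimize $\Psi$ on $\mathcal F$, let $\overline\varphi$ be typical, and let $\hat B$ be a PML. Then some $\tilde\nu\in\mathcal F$ satisfies*
$$d(\nu_{\hat B},\tilde\nu)=\tilde O(\eta),\qquad\Psi(\tilde\nu)\le\Psi(L)+\tilde O(\rho^n\eta).$$
*If $N(L)\le1$, this also holds for a PML over $\mathcal B_k$.*

*Proof.* Note that $k^{-1/2}\le\rho^n\eta$. Adjust $L$ to $f^*=\overline\varphi/k$ and round it to $B^*$ by Lemma 5. By Lemma 3, this changes each $c_{ij}$, and hence $\Psi$, by $\tilde O(\rho^n\eta)$. Lemma 4(b), with $|y|=\tilde O(k^{-1/2})$, gives
$$\log\big((2\pi k)^{n/2}B^*(\overline\varphi)\big)\ge-\tfrac12\Psi(L)-\tilde O(\rho^n\eta).$$
The same lower bound then holds for $\hat B$.

Since $\Psi(L)\le\sum_j\log f_j\le0$, Lemma 4(a) applies to $\hat B$. We may therefore adjust $\nu_{\hat B}$ to some $\tilde\nu\in\mathcal F$ by Lemma 5(a). Again each $c_{ij}$ changes by $\tilde O(\rho^n\eta)$, so Lemma 4(b) applies to $\hat B$ and gives
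$$\log\big((2\pi k)^{n/2}\hat B(\overline\varphi)\big)\le-\tfrac12\Psi(\tilde\nu)+\tilde O(\rho^n\eta).\qquad\square$$

## III. The limit of the PML estimator

We describe a family of candidate minimizers and then certify that one of them is optimal. Let $s=\lfloor n/2\rfloor$, and let $P_m(x)$ be the orthonormal polynomials of $\omega$, with positive leading coefficients. Write $\omega'$ for the density of $\omega$ in $x$. Regularity makes $\log\omega'(\cos t)$ integrable, so Szegő's asymptotics apply.

**Fact 7.** *([11, Theorems 12.1.2 and 12.7.1].) Uniformly on the ellipse,*
$$P_m(z)=(1+o(1))\frac{u^m}{\sqrt{2\pi}\,D(1/u)},$$
*where $D$ is analytic and zero-free in the unit disk, and for real $r$,*
$$\log D(r)^2=\frac1\pi\int_0^\pi\frac{(1-r^2)\log\big(\omega'(\cos t)\sin t\big)}{1-2r\cos t+r^2}\,dt.$$
*The coefficients of $P_{m+1},P_m,P_{m-1}$ in $xP_m$ tend to $\frac12,0,\frac12$.* □

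**Definition 8.** Let $R_\tau=P_s+\tau P_{s-1}$ and
$$\tau_-=-\frac{\int P_s\,d\nu_\beta}{\int P_{s-1}\,d\nu_\beta},\qquad\tau_+=-\frac{P_s(-1)}{P_{s-1}(-1)}.$$
For even $n$, every $\tau\in[\tau_-,\tau_+]$ is *admissible*. For odd $n$, only $\tau=0$ is admissible. □

**Lemma 9.** *For admissible $\tau$, the zeros of $R_\tau$ are simple and lie in $[-1,1)$. Some $L_\tau\in\mathcal F$ has positive mass at each zero and its remaining mass at $x=1$. Moreover:*

*(a) The mass at $1$ vanishes exactly when $\tau=\tau_-$, and $L_\tau$ has a continuous part exactly when $\tau=\tau_+$.*

*(b) $\tau_\pm\to\pm1$. If $\tau$ is at most a constant below $1$, then $N(L_\tau)<1$ for large $n$.*

*(c) For all $\nu\in\mathcal F$, $\;d(\nu,L_\tau)^2\le\mathrm{poly}(n)\int(1-x)R_\tau^2\,d\nu$.*

*Proof.* Let $y_m=\int P_m\,d\nu_\beta$ and $y'_m=\int(1-x)P_m\,d\beta$. Orthogonality gives
$$y_mP_m(1)=\int P_m^2\,d\nu_\beta>0,\qquad y'_mP_m(-1)=\int(1-x)P_m^2\,d\beta>0.$$
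Integrating the Christoffel–Darboux formula at the points $x$ and $1$ against $\nu_\beta$ gives $y_sP_{s-1}(1)<y_{s-1}P_s(1)$. Thus $\tau_->-P_s(1)/P_{s-1}(1)$. By interlacing [11, Theorem 3.3.4], the zeros $x_i$ of $R_\tau$ are then simple and lie in $[-1,1)$. One of them is $-1$ exactly when $\tau=\tau_+$.

By orthogonality, the interpolatory quadrature rule for $\omega$ at the $x_i$ is exact to degree $2s-2$, and to degree $2s-1$ if $\tau=0$. So it is exact to degree $n-2$, and its weights $\omega_i$ are positive. Give $x_i$ the mass $\omega_i/(1-x_i)$, and choose the mass $m$ at $1$ to match the total mass of $\nu_\beta$. The result agrees with $\nu_\beta$ to degree $n-1$. Integrating $R_\tau$ gives $mR_\tau(1)=y_s+\tau y_{s-1}$. Hence $m\ge0$, with equality exactly at $\tau_-$. This proves existence and (a).

(b) The sequences $y_m$, $(-1)^my'_m$ and $(-1)^mP_m(-1)$ are positive. The sequences $y_m$ and $y'_m$ satisfy the recurrence of $P_m$ at $x=1$ and $x=-1$, respectively. By Fact 7, the successive ratios $r_m$ of each of the three sequences are bounded above and below, and $r_{m+1}+1/r_m\to2$. Their upper and lower limits both solve $r=2-1/r$, so $r_m\to1$. This gives $\tau_\pm\to\pm1$.

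Let $\Pi=(1-x)R_\tau$. For $\tau<\tau_+$, the identity $L_\tau[\Pi-\Pi(-1)]=\nu_\beta[\Pi-\Pi(-1)]$ gives
$$1-N(L_\tau)=\frac{|y'_s|-\tau|y'_{s-1}|}{2\big(|P_s(-1)|-\tau|P_{s-1}(-1)|\big)},$$
which is positive under the stated condition.

(c) Let $h$ be 1-Lipschitz and let $I$ interpolate $h$ at the $s+1$ zeros of $\Pi$. Then $\int h\,d(\nu-L_\tau)=\int(h-I)\,d\nu$, and Lagrange's formula gives
$$|h-I|\le|\Pi|\sum_{\Pi(\xi)=0}\frac1{|\Pi'(\xi)|}.$$
By Cauchy–Schwarz, it suffices to bound the sum by $\mathrm{poly}(n)$.

The polynomial $\Pi P_{s-1}/(x-x_i)$ has degree at most $n-1$. Its $\nu_\beta$-integral is the ratio of the leading coefficients of $P_s$ and $P_{s-1}$, which is at least $1$. Hence $L_\tau(\{x_i\})\,|\Pi'(x_i)P_{s-1}(x_i)|\ge1$. Summing over $i$ and using Fact 2(b),
$$\sum_i1/|\Pi'(x_i)|\le\|P_{s-1}\|\le\mathrm{poly}(n).$$
The term $\xi=1$ is at most the sum of the others, because $\sum_\xi1/\Pi'(\xi)=0$. □

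For $L\in\mathcal F$, let $g_L=p^{\mathsf T}\Sigma(L)^{-1}p$, where $p=(p_1,\ldots,p_n)$. This polynomial represents the derivative of $\Psi$, since for $\nu\in\mathcal F$,
$$\operatorname{tr}\big(\Sigma(L)^{-1}(\Sigma(\nu)-\Sigma(L))\big)=L[g_L]-\nu[g_L].\tag{5}$$
The next lemma is the main estimate. It shows that on the ellipse, $g_L$ concentrates at the two real points.

**Lemma 10.** *Let $A_\pm=12D(\pm1/\sqrt3)^2/w(q_\pm)$. Uniformly over $L\in\mathcal F$, admissible $\tau$, and $h$ in any bounded equicontinuous family on the ellipse,*
$$\frac1{2\pi i}\oint\frac{g_L(z)h(z)\,dz}{(z^2-1)R_\tau(z)^2}=\frac{z_0^{2n}}{3^s}\left(\frac{A_+h(z_0)}{(\sqrt3+\tau)^2}-\frac{A_-h(-z_0)}{(\sqrt3-\tau)^2}+o(1)\right).$$

*Proof.* We begin with a cancellation bound. Let $\nabla$ denote differencing in $j$. For fixed $m$ and $\theta\in[0.01,0.99]$, Fourier inversion of the binomial distribution and two integrations by parts give
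$$|\nabla^mp_j(\theta)|=O\big(n^{-(m+1)/2}\big)\big(1+|j-n\theta|/\sqrt n\big)^{-2}.$$
For $j/n\in[0.03,0.97]$, other values of $\theta$ contribute exponentially little to $f_j$. So in this range $nf_j=w(j/n)+o(1)$ and $\nabla^m(nf_j)=O(n^{-m/2})$.

Let $v_j=1/(nf_j)$ for $1\le j\le n$, and $v_j=0$ otherwise. In the same range, the product rule gives $\nabla^mv_j=O(n^{-m/2})$. Outside it, $v_j\le\mathrm{poly}(n)$ and $p_j(q)$ is exponentially small for $q\in[q_-,q_+]$. Summing by parts $m$ times, we obtain for all $\theta\in[0,1]$, $q\in[q_-,q_+]$ and real $\alpha$,
$$\Big|\sum_jv_jp_j(\theta)p_j(q)e^{ij\alpha}\Big|=O(n^{-1/2})\big(\sqrt n\,|1-e^{i\alpha}|\big)^{-m}.\tag{6}$$
For $\theta\notin[0.01,0.99]$ this holds because every summand is exponentially small.

Next we replace $\Sigma$ by $\operatorname{diag}(f)$, using
$$\Sigma^{-1}=\operatorname{diag}(f)^{-1}+\Sigma^{-1}C\operatorname{diag}(f)^{-1}.$$
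Coordinate $i$ of $C\operatorname{diag}(f)^{-1}e(t)$ is
$$n\int\frac{p_i(\theta)}\theta\sum_jv_jp_j(\theta)e_j(t)\,dL(\theta).$$
The ellipse avoids $[-1,1]$, so $e^{i\psi}$ in (4) stays away from $1$. By (6), this coordinate is smaller than every power of $1/n$. Lemma 3 then yields
$$z_0^{-2n}e^{-2ist}g_L(z(t))=\kappa(t)+o(1),\qquad\kappa(t)\overset{\text{def}}{=}ne^{-2ist}\sum_jv_je_j(t)^2.$$
Also, $|\sin\psi|=2|\operatorname{Im}z|/|1-z^2|$ is at least a constant times $|\sin t|$. So (6), with $\theta=q$, $\alpha=2\psi$ and $m=0,2$, gives
$$|\kappa(t)|=O\big(\sqrt n/(1+n\sin^2t)\big).\tag{7}$$
Thus $\kappa$ is bounded in $L_1$ and concentrates at $0$ and $\pi$.

We compute its mass near $0$. There $q=q_++O(t^2)$ and $\arg(z\pm1)=(2\mp\sqrt3)t+O(|t|^3)$. Hence the phase of $e_j^2$ is
$$nt-4\sqrt3(j-nq_+)t+O(n|t|^3).$$
Fix $M$ and let $j_0=\lfloor nq_+\rfloor$. For $|t|\le M/\sqrt n$ we have $\sum_j|p_j(q)-p_j(q_+)|=O_M(n^{-1/2})$. On this window, therefore, $\kappa=\tilde\kappa+O_M(1)$, where
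$$\tilde\kappa(t)=n\sum_jv_jp_j(q_+)^2e^{-4\sqrt3\,i(j-j_0)t}.$$
By (6), $\tilde\kappa$ also satisfies (7) on its period $|t|\le\pi/(4\sqrt3)$. Its integral over that period is exactly
$$\frac\pi{2\sqrt3}\,nv_{j_0}p_{j_0}(q_+)^2\longrightarrow\frac4{\sqrt3\,w(q_+)},$$
by Stirling's formula and $q_+q_-=1/16$. Both tails outside the window are $O(1/M)$. So the mass of $\kappa$ near $0$ has this same limit. Since $e_j(t+\pi)=e_{n-j}(t)$, its mass near $\pi$ tends to $4/(\sqrt3\,w(q_-))$.

Finally, $dz=\frac i2(u-u^{-1})\,dt$ and $z^2-1=\frac14(u-u^{-1})^2$. By Fact 7, the contour integral equals
$$\frac{z_0^{2n}}{3^s}\left(\int_{-\pi}^{\pi}\kappa(t)\frac{2D(1/u)^2h(z)}{(u-u^{-1})(1+\tau/u)^2}\,dt+o(1)\right).$$
Substituting the two masses completes the proof. □

By (1) and Fact 7, $\log(A_+/A_-)=K$, because factors of the weight that are even in $x$ cancel. Hence
$$\ell_\infty(\tau)\overset{\text{def}}{=}\frac{A_+}{(\sqrt3+\tau)^2}-\frac{A_-}{(\sqrt3-\tau)^2}$$
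is strictly decreasing on $(-\sqrt3,\sqrt3)$ and vanishes at
$$\tau^*\overset{\text{def}}{=}\sqrt3\tanh(K/4).$$
Note that $\tau^*=\pm1$ exactly when $K=\pm K_c$.

**Lemma 11.** *$\Psi$ has a unique minimizer on $\mathcal F$. It equals $L_{\tau_n}$ for an admissible $\tau_n$, and for all $\nu\in\mathcal F$,*
$$\Psi(\nu)-\Psi(L_{\tau_n})\ge\rho^n\,d(\nu,L_{\tau_n})^2/\mathrm{poly}(n).$$
*For even $n$, $\tau_n=\tau_-$ if $\tau^*<-1$, $\tau_n=\tau_+$ if $\tau^*>1$, and $\tau_n\to\tau^*$ otherwise.*

*Proof.* Let $L$ be a minimizer, which exists by compactness, and let $g=g_L$. For admissible $\tau$, polynomial division gives
$$g=H-(1-x^2)R_\tau^2V,\qquad\deg H\le2s+1.$$
Here $H(-1)=g(-1)=0$. By Cauchy's formula, $V(x)$ is the integral in Lemma 10 with $h(z)=1/(z-x)$. For $x\in[-1,1]$ both terms contribute positively, so $V(x)\ge c\rho^n$ for a constant $c>0$.

We claim that for some admissible $\tau$ there is a polynomial $H^*$ of degree at most $n$, vanishing at $x=-1$, such that
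$$H^*-g\ge c\rho^n(1-x^2)R_\tau^2\ \text{ on }[-1,1],\qquad L_\tau[H^*-g]=0.\tag{8}$$
For odd $n$, take $H^*=H$.

For even $n$, let $\ell(\tau)$ be the number for which $H-\ell(\tau)xR_\tau^2$ has degree at most $n$. It is the integral in Lemma 10 with $h=1$, and is continuous in $\tau$. So one of the following holds.

1. $\ell(\tau)=0$ for some admissible $\tau$. Take $H^*=H$.
2. $\ell<0$ throughout. Take $\tau=\tau_-$ and $H^*=H-\ell(1+x)R_\tau^2$. The added term is nonnegative. It contributes nothing to $L_\tau[H^*-g]$, because $L_\tau$ has no mass at $1$.
3. $\ell>0$ throughout. Take $\tau=\tau_+$ and $H^*=H+\ell(1-x)R_\tau^2$. The added term is nonnegative. It again contributes nothing, because it has a double zero at $-1$ and vanishes at the other atoms.

This proves (8). Since $\nu[H^*]$ is constant on $\mathcal F$, Lemma 9(c) gives
$$L_\tau[g]-\nu[g]=\nu[H^*-g]\ge\rho^nd(\nu,L_\tau)^2/\mathrm{poly}(n).\tag{9}$$
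Optimality of $L$ and (5) give $L[g]\ge L_\tau[g]$. Taking $\nu=L$ in (9) therefore shows $L=L_\tau$.

Now let $E=\Sigma(L)^{-1/2}(\Sigma(\nu)-\Sigma(L))\Sigma(L)^{-1/2}$. By Lemma 3, its Frobenius norm is at most $\mathrm{poly}(n)\rho^nd(\nu,L)\le\frac12$. Hence
$$\Psi(\nu)-\Psi(L)\ge\operatorname{tr}E-\|E\|_F^2.$$
By (5) and (9), the first term is at least $\rho^nd(\nu,L)^2/\mathrm{poly}(n)$. The second is exponentially smaller than this bound. This proves the growth bound and uniqueness.

Lastly, $3^sz_0^{-2n}\ell(\tau)=\ell_\infty(\tau)+o(1)$ uniformly, and $\tau_\pm\to\pm1$. The claims about $\tau_n$ follow from the three cases. □

Combining Lemmas 6, 9 and 11 gives our main result.

**Theorem 12.** *Let $\beta$ be regular, let $n\ge n_0(\beta)$, and let $k$ satisfy (2). For every typical profile and every PML $\hat B$,*
$$d(\nu_{\hat B},L_{\tau_n})=\tilde O\big((4^n/k)^{1/4}\big),$$
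*where $\tau_n$ depends only on $\beta$ and $n$, and:*

1. *For odd $n$, $\tau_n=0$.*
2. *For even $n$ and $|K|\le K_c$, $\tau_n\to\sqrt3\tanh(K/4)$.*
3. *For even $n$ and $K<-K_c$, $\tau_n=\tau_-$, and the limit has no always-active processes.*
4. *For even $n$ and $K>K_c$, $\tau_n=\tau_+$, and the limit has a continuous part.*

*If $n$ is odd or $K<K_c$, then $N(L_{\tau_n})<1$, and the conclusion also holds for every PML over $\mathcal B_k$.* □

For odd $n$, the population $\theta^{-1}L_0$, completed by an atom at zero, has $s+2$ nodes including both endpoints and agrees with $\beta$ to degree $2s+1$. It is therefore the Gauss–Lobatto rule of $\beta$.

**Example 13.** For the uniform population and large odd $n$, each Lobatto endpoint weight is $4/((n+1)(n+3))$. The limit declares this fraction of users always active and omits an equal fraction.

For every Beta population, $K=0$. Indeed, a factor $\theta$ in $w$ multiplies $D(1/\sqrt3)^2/D(-1/\sqrt3)^2$ by $(2+\sqrt3)^2=q_+/q_-$, and symmetrically for $1-\theta$.

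For $w\propto e^{-r\theta}$, $K=r\sqrt3/2-r/\sqrt3=r/(2\sqrt3)$. Thus if $r>4\sqrt3\log(2+\sqrt3)\approx9.12$, the limit has infinitely many processes for every large even $n$, and fewer than $k$ for every large odd $n$. □

## IV. Tightness of the competitive guarantee

We now compare PML with the best estimator. Its construction uses Favard's classical approximation of the sawtooth function.

**Fact 14.** *([4, Chapter 7].) Let $\sigma$ be $2\pi$-periodic with $\sigma(t)=(\pi-t)/2$ on $(0,2\pi)$. Some odd trigonometric polynomial $\sigma_n$ of degree at most $n$ satisfies $\int_{-\pi}^\pi|\sigma-\sigma_n|=\pi^2/(2n+2)$.* □

**Theorem 15.** *Let $n\to\infty$ and $k\ge b^n$ for a constant $b>4$. Let $\epsilon=\pi k/(4n)$ and fix $\gamma\in(0,1)$. The following hold for large $n$.*

*(a) Some estimator $Q$ satisfies $\Pr(|B-Q_{\overline\varphi}|\ge(1+\gamma)\epsilon)\le2n\exp(-2k4^{-n}n^{-6})$ for all $B\in\mathcal B_k$. No estimator has accuracy $(1-\gamma)\epsilon$ with probability $2/3$ for all $B\in\mathcal B_k$.*

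*(b) Uniformly over $B\in\mathcal B_k$, with probability tending to $1$, every PML over $\mathcal B_k$ has error at most $(2+\gamma)\epsilon$.*

*(c) For some $B\in\mathcal B_k$, with probability tending to $1$, every PML and every PML over $\mathcal B_k$ has error at least $(2-\gamma)\epsilon$.*

*Proof.* We start with the upper bounds. Let $G_B(t)=|\{i:\theta_i>t\}|/k$, so that $|B-B'|=k\|G_B-G_{B'}\|_1$. For $t=(1+\cos\phi)/2$ and $\theta=(1+\cos\psi)/2$ with $\phi,\psi\in[0,\pi]$, we have for almost all $t$
$$\mathbf 1\{\theta>t\}=\big(\phi+\sigma(\phi+\psi)+\sigma(\phi-\psi)\big)/\pi.$$
Replacing $\sigma$ by $\sigma_n$ gives a polynomial $\sum_{j=0}^na_j(t)p_j(\theta)$. Its Chebyshev coefficients are bounded, so $a_j(t)=O(2^n)$. Since $|dt/d\phi|\le\frac12$ and $|\sigma-\sigma_n|$ is even, the $L_1(dt)$ error is at most $\pi/(4n+4)$ for every $\theta$.

Let $U=\sum_ja_j\varphi_j/k$, with $\varphi_0=k-\sum_{j\ge1}\varphi_j$. Then for every $B'\in\mathcal B_k$,
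$$\|U-G_{B'}\|_1\le\frac\pi{4n+4}+O(n2^n)\,\|\overline\varphi/k-f(\nu_{B'})\|_\infty.\tag{10}$$
Clip $U$ to $[0,1]$ and take its decreasing rearrangement. Neither step increases its distance from $G_B$. Rounding down to multiples of $1/k$ then defines $G_Q$. Hoeffding's inequality at deviation $2^{-n}n^{-3}$ proves the first claim of (a).

There are at most $(k+1)^n$ profiles, so $B(\overline\varphi)\ge2e^{-\log^3k}$ with probability tending to $1$. On this event Lemma 4(a) applies to both $B$ and $\hat B$. Using (10) for each proves (b).

For the lower bounds, fix a small $\gamma'>0$, and let $I$ be the open interval of $\theta=(1+\cos\phi)/2$ on which $\sin\phi>1-\gamma'$. Choose $\beta=\mathrm{Beta}(a,a)$ with $\beta(I)>1-\gamma'$, and let $L=L_{\tau_n}$. As $K=0$, we have $\tau_n\to0$ and $N(L)<1$. Let $\Gamma$ be the Gauss rule of $\beta$ with $s+1$ nodes. It matches the first $n$ moments of $\beta$, and so converges weakly to $\beta$.

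By Darboux's formula [11, Theorem 8.21.8], the orthonormal polynomial of degree $m$ for the weight $(1-x^2)^\alpha$ is, uniformly near $I$, a positive function of $\phi$ times
$$\cos\big((m+\alpha+\tfrac12)\phi-(\alpha+\tfrac12)\tfrac\pi2\big)+O(1/m).$$
Let $\Theta=(s+a+\frac12)\phi-(a+\frac12)\frac\pi2$. Near $I$, the atoms of $L$ satisfy $\cos\Theta=o(1)$, while those of $\Gamma$ satisfy $\sin\Theta=o(1)$. The two sets are therefore at least $(\pi-o(1))/n$ apart in $\phi$.

Let $h(\theta)$ be the distance from $\theta$ to $\operatorname{supp}L\cup I^c$. Then $h$ is 1-Lipschitz, it vanishes on $\operatorname{supp}L$, and
$$\int h\,d\Gamma\ge(1-\gamma')^2(1-o(1))\frac\pi{2n}.\tag{11}$$
Obtain $B\in\mathcal B_k$ by rounding $\nu_\Gamma$ as in Lemma 5(b). Its profile is typical for $\beta$ with probability tending to $1$. Since $h/\theta$ is uniformly bounded and Lipschitz,
$$\frac{|B-\hat B|}k\ge\int\frac h\theta\,d(\nu_B-\nu_{\hat B})\ge\int h\,d\Gamma-\frac1k-O\big(d(\nu_{\hat B},L)\big).$$
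By Theorem 12 the last term is $o(1/n)$. Taking $\gamma'$ small proves (c).

Finally, draw the parameters *i.i.d.* either from $\Gamma$ or from $\theta^{-1}L+(1-N(L))\delta_0$. The first $n$ moments agree, so the profile has the same law in both cases. The average of $h(\theta_i)$ is $\int h\,d\Gamma+o(1/n)$ with probability tending to $1$ in the first case, and is zero in the second. By (11) with small $\gamma'$, an estimator with accuracy $(1-\gamma)\epsilon$ would distinguish the cases with probability $2/3-o(1)$, which is impossible. □

Lemma 8 of [1] bounds the error probability of PML by that of $Q$ times $e^{4\sqrt{nS_B}}$, plus $e^{-nS_B/3}$, where $S_B=\sum_i\theta_i$. For $k\ge17^n$, the estimator in (a) and the multiset in (c), this bound tends to zero. Hence the constant $2$ in that lemma cannot be reduced, even for the $L_1$ distance on $\mathcal B_k$.

## V. Calculation of PML and open cases

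For odd $n$, the limit can be computed from the first $n$ moments of the population by finding the zeros of one orthogonal polynomial. For even $n$, one also minimizes $\Psi(L_\tau)$ over the single parameter $\tau$.

By Lemma 3, $\Psi$ varies by at most $\mathrm{poly}(n)\rho^n$ on $\mathcal F$. Our results thus concern essentially exact PML, and an algorithm that maximizes the likelihood only to within a constant factor need not find the same multiset. We have not made $n_0$ explicit, decided whether a continuous part appears at $K=K_c$, or treated $k<4^n$.
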